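# A short proof of the quadratic convergence of the Levenberg-Marquardt method with adaptive parameters

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zheng, Chen and Ma showed that a Levenberg-Marquardt method with an adaptive parameter of exponent $\delta\in[1,2]$ converges quadratically near a solution of $F(x)=0$, provided that the Jacobian $J$ is Lipschitz continuous there and $\|J(x)^TF(x)\|$ gives a local error bound. We give a short, self-contained proof. Both the length of the step and the quadratic rate are read from one scalar inequality, obtained by comparing two values of the Levenberg-Marquardt model. The argument needs no singular value decomposition, no expansion of the gradient at the new iterate, and no separate analysis of the two branches of the parameter. We also prove the accompanying results for the Wolfe line search.

**Keywords:** systems of nonlinear equations; Levenberg-Marquardt method; quadratic convergence; error bound condition; Wolfe line search

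**Mathematics Subject Classification:** 65K05, 90C30

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^m$ be continuously differentiable with Jacobian $J$, and suppose that the system

$$F(x)=0 \tag{1.1}$$

has a nonempty solution set $X^*$. At an iterate $x_k$, write $F_k=F(x_k)$ and $J_k=J(x_k)$. Given $\lambda_k>0$, the Levenberg-Marquardt (LM) step $d_k=-(J_k^TJ_k+\lambda_kI)^{-1}J_k^TF_k$ is the minimizer of the convex quadratic

$$\varphi_k(d)=\|F_k+J_kd\|^2+\lambda_k\|d\|^2. \tag{1.2}$$

Throughout, $\|\cdot\|$ is the 2-norm, $N(x,b)$ is the closed ball with center $x$ and radius $b$, and $\rho_k=\operatorname{dist}(x_k,X^*)$.

Fast convergence does not require isolated solutions. For a Lipschitz continuous Jacobian, Yamashita and Fukushima [9] obtained a quadratic rate with $\lambda_k=\|F_k\|^2$ under the error bound

$$\gamma\operatorname{dist}(x,X^*)\le\|F(x)\|\quad\text{near a solution } x^*, \tag{1.3}$$

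where $\gamma>0$. Fan and Yuan [5] extended this to $\lambda_k=\|F_k\|^\delta$ with $\delta\in[1,2]$. Parameters based on $\|J_k^TF_k\|$ were studied by Fischer [6], Ahookhosh et al. [1] and Behling et al. [3]; see [7] for a survey. Zheng, Chen and Ma [10] proposed the adaptive choice

$$\lambda_k=\min\left\{\|J_k^TF_k\|,\ \|J_k^TF_k\|^{-1}\right\}^{\delta},\qquad \delta\in[1,2]. \tag{1.4}$$

Their main result [10, Theorems 2.1 and 2.2] is local quadratic convergence when $J$ is Lipschitz continuous and $\|J(x)^TF(x)\|$ provides an error bound near a solution.

The simplest tool in this subject is the comparison $\varphi_k(d_k)\le\varphi_k(\bar x_k-x_k)$ of [9], where $\bar x_k$ is a solution nearest to $x_k$. Used in the customary way, it bounds the step but gives only the order $1+\delta/2$; see [1, Proposition 3]. The proofs known to us therefore add a second argument to reach order two when $\delta<2$.

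- Fan and Yuan [5] use the singular value decomposition of $J_k$ and perturbation bounds for singular values.
- Fischer [6] and Behling and Fischer [2] use the stability of a perturbed optimality system.
- The proofs in [1, 3, 8, 10] estimate the gradient at the new iterate through the optimality condition of the subproblem.

The shortest of these arguments that we know is that of [1, Propositions 2 and 4], which already covers $\lambda_k=\|J_k^TF_k\|^\delta$ for $\delta\in[1,2]$.

We show that the comparison alone gives order two. The customary bound on $\|F_k+J_kd_k\|$ discards the term $\lambda_k\|d_k\|^2$. We keep it and use the triangle inequality

$$\|d_k\|\ge\rho_k-\rho_{k+1}. \tag{1.5}$$

The retained term then cancels, to leading order, the term responsible for the order $1+\delta/2$. We have not seen this observation in earlier analyses of the LM method, and it is the only step for which we claim novelty. The comparison, the bound on the step and the form of the convergence radius come from [9]. We pass to the limit with nested balls, a classical device from proofs of the Newton-Kantorovich theorem.

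Section 2 contains the whole proof of the main theorem. Section 3 treats the Wolfe line search, Section 4 illustrates the cancellation, and Section 5 concludes.

## 2. Local convergence of the adaptive LM method

We study the iteration

$$x_{k+1}=x_k+d_k, \tag{2.1}$$

where $d_k$ minimizes (1.2) with $\lambda_k$ given by (1.4). If $J_k^TF_k=0$, we set $d_k=0$. The hypotheses are those of [10]. There $b$ is taken sufficiently small; here $b\le1$ is enough.

**Assumption 2.1.** *The point $x^*$ belongs to $X^*$, and there are $b\in(0,1]$ and $L_1,c>0$ such that, for all $x,y\in N(x^*,b)$,*

*(a)* $\|J(x)-J(y)\|\le L_1\|x-y\|$;

*(b)* $c\operatorname{dist}(x,X^*)\le\|J(x)^TF(x)\|$.

Integrating (a) along a segment gives

$$\|F(y)-F(x)-J(x)(y-x)\|\le L_1\|y-x\|^2,\qquad x,y\in N(x^*,b). \tag{2.2}$$

Let $L_2>0$ bound $\|J\|$ on $N(x^*,b)$, so that $F$ is $L_2$-Lipschitz there. Suppose that $x_k\in N(x^*,b/2)$. Then $\rho_k\le b/2$, so a nearest solution $\bar x_k$ lies in $N(x^*,b)$, and

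$$c\rho_k\le\|J_k^TF_k\|\le L_2\|F_k\|\le L_2^2\rho_k. \tag{2.3}$$

If $\rho_k>0$, then (2.3) and $\rho_k\le1$ place the minimum in (1.4) between $\min\{c,L_2^{-2}\}\rho_k$ and $\min\{1,L_2^2\rho_k\}$. Since $1\le\delta\le2$, we have

$$\gamma\rho_k\le\|F_k\|\qquad\text{and}\qquad\mu\rho_k^2\le\lambda_k\le\nu\rho_k, \tag{2.4}$$

with $\gamma=c/L_2$, $\mu=\min\{c,L_2^{-2}\}^\delta$ and $\nu=L_2^2$. If $\rho_k=0$, then (2.4) holds with $\lambda_k=0$.

**Lemma 2.1.** *Let Assumption 2.1 hold, and put*

$$c_2=\sqrt{1+\frac{L_1^2}{\mu}},\qquad c_3=\frac{2L_1(1+c_2^2)}{\gamma}+\frac{2\nu}{\gamma^2}.$$

*If $x_k\in N(x^*,b/2)$, then*

$$\|d_k\|\le c_2\rho_k. \tag{2.5}$$

*If also $x_{k+1}\in N(x^*,b/2)$, then*

$$\rho_{k+1}\le c_3\rho_k^2. \tag{2.6}$$

*Proof.* We may assume $\rho_k>0$, since otherwise $d_k=0$. By (2.2) and $F(\bar x_k)=0$, we have $\|F_k+J_k(\bar x_k-x_k)\|\le L_1\rho_k^2$. Hence $\varphi_k(d_k)\le\varphi_k(\bar x_k-x_k)$ gives

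$$\|F_k+J_kd_k\|^2\le L_1^2\rho_k^4+\lambda_k\left(\rho_k^2-\|d_k\|^2\right). \tag{2.7}$$

The left side is nonnegative and $\lambda_k\ge\mu\rho_k^2$, which proves (2.5).

By (1.5),

$$\rho_k^2-\|d_k\|^2\le2\rho_k(\rho_k-\|d_k\|)\le2\rho_k\rho_{k+1},$$

so the last term of (2.7) is at most $2\nu\rho_k^2\rho_{k+1}$. Using (2.4) at $x_{k+1}$, then (2.2), and then (2.7) and (2.5), we get

$$\gamma\rho_{k+1}\le\|F_{k+1}\|\le\|F_k+J_kd_k\|+L_1\|d_k\|^2\le L_1(1+c_2^2)\rho_k^2+\sqrt{2\nu\rho_k^2\rho_{k+1}}.$$

By the arithmetic-geometric mean inequality, the square root is at most $\frac\gamma2\rho_{k+1}+\frac\nu\gamma\rho_k^2$. This proves (2.6). ∎

**Theorem 2.1.** *Let Assumption 2.1 hold, and let $\{x_k\}$ be generated by (2.1) from $x_0\in N(x^*,r)$, where*

$$r=\min\left\{\frac{b}{2(1+2c_2)},\ \frac1{2c_3}\right\}. \tag{2.8}$$

*Then $\{x_k\}$ stays in $N(x^*,b/2)$ and converges to a point $\hat x\in X^*\cap N(x^*,b/2)$. For every $k\ge0$,*

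$$\rho_{k+1}\le c_3\rho_k^2\le\tfrac12\rho_k\qquad\text{and}\qquad\|x_{k+1}-\hat x\|\le2c_2c_3\|x_k-\hat x\|^2.$$

*Thus both $\operatorname{dist}(x_k,X^*)\to0$ and $x_k\to\hat x$ quadratically.*

*Proof.* Let $B_k=N(x_k,2c_2\rho_k)$. We have $\rho_0\le r$, and so $B_0\subset N(x^*,b/2)$ by (2.8).

Suppose that $B_k\subset B_0$ and $\rho_k\le r$. Then $x_{k+1}\in B_k$ by (2.5), so (2.6) applies and gives $\rho_{k+1}\le c_3\rho_k^2\le\rho_k/2$. Therefore

$$\|x_{k+1}-x_k\|+2c_2\rho_{k+1}\le2c_2\rho_k,$$

that is, $B_{k+1}\subset B_k$.

By induction, the closed balls $B_k$ are nested and their radii tend to zero. Their centers therefore converge to a point $\hat x$ that lies in every $B_k$. Since $\rho_k\to0$ and $X^*$ is closed, $\hat x\in X^*$. Finally,

$$\|x_{k+1}-\hat x\|\le2c_2\rho_{k+1}\le2c_2c_3\rho_k^2\le2c_2c_3\|x_k-\hat x\|^2.\qquad∎$$

**Remark 2.1.** Theorem 2.1 gives Theorems 2.1 and 2.2 of [10] without their hypothesis $\|J_k^TF_k\|\le1$. Formula (2.8) is the radius (2.17) of [10], and the proof works for any constants $c_2,c_3$ for which (2.5) and (2.6) hold. Our values of these constants differ from those in the proofs of [10]. This loses nothing: there $b$ is sufficiently small and $r\le b/2$, so the starting points admitted there lie in the ball that Theorem 2.1 provides for one fixed $b$.

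The case $\|J_k^TF_k\|>1$, for which [10, Theorem 2.3] states a linear rate, needs no separate treatment. It is allowed in Theorem 2.1, and it cannot occur in $N(x^*,b)$ once $L_2^2b\le1$.

**Remark 2.2.** The closest earlier argument [1, Proposition 4] starts from the same bound on the step. It then uses the normal equations to write

$$J_{k+1}^TF_{k+1}=(J_{k+1}-J_k)^TF_{k+1}+J_k^T(F_{k+1}-F_k-J_kd_k)-\lambda_kd_k,$$

proves a preliminary bound on $\|F_{k+1}\|$, and estimates the three terms separately. Lemma 2.3 of [10] is a longer computation of the same kind.

Our proof has no such stage. Lemma 2.1 and Theorem 2.1 use only (2.2), (2.4) and the inequality $\varphi_k(d_k)\le\varphi_k(\bar x_k-x_k)$. For instance, under Assumption 2.1(a) and the bound (1.3) on $N(x^*,b)$, the choice $\lambda_k=\|F_k\|^\delta$ with $\delta\in[1,2]$ satisfies (2.4) with $\mu=\gamma^\delta$ and $\nu=L_2^\delta$. The same lines therefore prove the local theorem of Fan and Yuan [5].

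## 3. Global convergence of the adaptive LM method

For completeness, we also prove the two global results of [10]. The arguments are standard: the first is the usual subsequence argument for descent methods [4, Section 1.2], and the second follows [9, Theorem 3.1].

Let $\Phi(x)=\frac12\|F(x)\|^2$, with gradient $g(x)=J(x)^TF(x)$. The Wolfe conditions on a step size $\alpha_k>0$, in the form used in [10], are

$$\|F(x_k+\alpha_kd_k)\|^2\le\|F_k\|^2+\sigma_1\alpha_k\,g(x_k)^Td_k, \tag{3.1}$$

$$g(x_k+\alpha_kd_k)^Td_k\ge\sigma_2\,g(x_k)^Td_k. \tag{3.2}$$

**Algorithm 3.1** ([10]). Choose $x_0\in\mathbb R^n$, $\delta\in[1,2]$, $\eta\in(0,1)$, $\sigma_1\in(0,1/2)$ and $\sigma_2\in(\sigma_1,1)$. For $k=0,1,\dots$, do the following.

*Step 1:* Stop if $g(x_k)=0$. Otherwise compute the LM step $d_k$ with the parameter (1.4).

*Step 2:* If $\|F(x_k+d_k)\|\le\eta\|F_k\|$, take $\alpha_k=1$. Otherwise take $\alpha_k$ satisfying (3.1) and (3.2).

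*Step 3:* Put $x_{k+1}=x_k+\alpha_kd_k$.

The algorithm stops only at a stationary point of $\Phi$, so we consider infinite sequences.

**Theorem 3.1.** *If $F$ is continuously differentiable, then every accumulation point of a sequence generated by Algorithm 3.1 is a stationary point of $\Phi$.*

*Proof.* Suppose that $x_k\to\tilde x$ along an index set $\mathcal K$ and that $g(\tilde x)\ne0$. Since $g(x_k)^Td_k<0$, the sequence $\{\|F_k\|\}$ decreases, and its limit is $\|F(\tilde x)\|>0$. The test in Step 2 therefore succeeds only finitely often. Thus (3.1) and (3.2) hold for all large $k$, and (3.1) gives $\alpha_kg(x_k)^Td_k\to0$.

Where $g\neq0$, the parameter (1.4) is a positive continuous function of the point, so the LM step is continuous there. Along $\mathcal K$ we thus have $d_k\to\tilde d$ with $g(\tilde x)^T\tilde d<0$, and hence $\alpha_k\to0$. Passing to the limit in (3.2) gives $(1-\sigma_2)g(\tilde x)^T\tilde d\ge0$, a contradiction. ∎

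**Theorem 3.2.** *Suppose that a sequence $\{x_k\}$ generated by Algorithm 3.1 has an accumulation point $x^*\in X^*$ at which Assumption 2.1 holds. Then $\alpha_k=1$ for all large $k$, and $x_k\to x^*$ quadratically.*

*Proof.* Choose $K$ with $\|x_K-x^*\|\le\min\{r,\ \eta\gamma/(L_2c_3)\}$, and let $\{y_l\}$ be generated by (2.1) from $y_0=x_K$. By Theorem 2.1, $y_l\in N(x^*,b/2)$ and $\operatorname{dist}(y_l,X^*)\le\eta\gamma/(L_2c_3)$ for all $l$. By (2.3), (2.6) and (2.4),

$$\|F(y_{l+1})\|\le L_2c_3\operatorname{dist}(y_l,X^*)^2\le\eta\gamma\operatorname{dist}(y_l,X^*)\le\eta\|F(y_l)\|.$$

By induction, the test in Step 2 succeeds at every $k\ge K$, and $x_{K+l}=y_l$ for all $l$. Theorem 2.1 now shows that $\{x_k\}$ converges quadratically, and its limit must be the accumulation point $x^*$. ∎

## 4. An example

**Example 4.1.** Take $n=m=1$, $F(x)=x$, $\delta=1$ and $0<x_k<1$. Then $\lambda_k=\rho_k=x_k$ and $d_k=-\rho_k/(1+\rho_k)$. The two terms of $\varphi_k(d_k)$ are

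$$\|F_k+J_kd_k\|^2=\rho_{k+1}^2=\frac{\rho_k^4}{(1+\rho_k)^2},\qquad\lambda_k\|d_k\|^2=\frac{\rho_k^3}{(1+\rho_k)^2}.$$

The order of convergence is exactly two. The second term dominates, so the customary bound $\|F_k+J_kd_k\|\le\varphi_k(d_k)^{1/2}$ detects only the order $3/2$, even for this linear equation. In (2.7) the cubic terms cancel:

$$\lambda_k\left(\rho_k^2-\|d_k\|^2\right)=\frac{(2+\rho_k)\rho_k^4}{(1+\rho_k)^2},$$

and the correct order is recovered.

## 5. Conclusions

Near a solution at which the Jacobian is Lipschitz continuous and $\|J(x)^TF(x)\|$ provides an error bound, the adaptive LM method converges quadratically for every $\delta\in[1,2]$. This follows from one comparison of model values, the triangle inequality and a sequence of nested balls. The additional arguments used in earlier proofs for $\delta<2$ become unnecessary once the regularization term is kept in that comparison.
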